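\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kset}{\mathcal{K}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Rd}{R_d}

\title{Why Does a Small Budget Prevent Tracking?\\
A Time-Shift Proof of the Movement-Budget Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An online learner whose total movement is capped at $S$ may be unable to follow
a comparator of path length $P_T$. For convex $G$-Lipschitz losses on a domain of
diameter $D$, \citet{patel2026} showed that dynamic regret is $\Omega(GDT)$ when
$S$ is a small multiple of $P_T$, and that gradient descent achieves $o(GDT)$
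when $D+P_T\ll S\ll DT$. We give a simpler proof. The lower bound comes from one
triangle inequality, which compares a square wave with its shift by half a
period. Summing it over time gives $\Rd\ge\frac16GDT(1-6S/P_T)$ for every
trajectory within budget, in any dimension. The upper bound is the usual
telescoping argument, which we include in full. The same triangle inequality
also determines the optimal regret on the square wave to first order, as
$\frac12GDT(1-S/P_T)$. This value had previously been observed only numerically.
\end{abstract}

\section{Introduction}

In online convex optimization, dynamic regret is the excess loss of a learner
$x_t$ over a time-varying comparator $u_t$~\citep{zinkevich2003}. When the learner
can move at no cost, this regret can be made sublinear as long as the
comparator's path length is $P_T=o(DT)$~\citep{zhang2018}. \citet{patel2026} asked
how much movement that guarantee requires, and showed that the answer is governed
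by the scale $D+P_T$.

The hard instance in that work is a square wave on an interval, and its analysis
is local. The blocks of the wave are grouped into pairs. Within each pair the
learner is confined to an interval, determined by its lowest position and the
movement it spends there. The errors on the two blocks are bounded separately and
added. Finally the complete pairs are counted, allowing for an unpaired block and
for leftover rounds.

Our observation is that this decomposition is unnecessary. If the blocks have
length $\tau$, then $u_t$ and $u_{t+\tau}$ are at distance $D$ for \emph{every}
$t$. For the learner, the distances from $x_t$ to $x_{t+\tau}$ add up to at most
$\tau S$ over the whole horizon. By the triangle inequality, tracking error must
make up the difference.

Theorem~\ref{thm:threshold} states the result, and Appendix~\ref{app:thm} proves
both directions from first principles. Section~\ref{sec:constant} shows that the
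shorter argument is also asymptotically exact on its instance.

\section{Problem Setup}

\paragraph{Protocol.}
Let $\Kset\subset\mathbb{R}^d$ be compact and convex, with Euclidean diameter
$D>0$. In each of $T$ rounds the learner plays $x_t\in\Kset$ and is then shown a
convex $G$-Lipschitz loss $f_t:\Kset\to\mathbb{R}$.

\paragraph{Comparator and path length.}
A comparator $u_1,\dots,u_T\in\Kset$ is \emph{admissible} if its path length
$\sum_{t=2}^T\|u_t-u_{t-1}\|$ is at most $P_T$. In our lower bounds $u_t$
minimizes $f_t$. The upper bound holds for every admissible comparator.

\paragraph{Dynamic regret and movement budget.}
Write
\[
\Rd=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],
\qquad
\SC=\sum_{t=2}^T\|x_t-x_{t-1}\|.
\]
An algorithm is \emph{budget-feasible} if $\SC\le S$ whatever the losses are.

\paragraph{Gradient descent.}
Projected online gradient descent (OGD) starts anywhere in $\Kset$ and sets
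$x_{t+1}=\Pi_{\Kset}(x_t-\eta g_t)$. Here $\Pi_{\Kset}$ is Euclidean projection
and, as usual, $g_t$ is a subgradient of $f_t$ at $x_t$ with $\|g_t\|\le G$.

\section{The Movement-Budget Feasibility Threshold}

Choose $a,b\in\Kset$ with $\|a-b\|=D$, and put $m=\lfloor P_T/D\rfloor+1$ and
$\tau=\lceil T/m\rceil$. The hard instance consists of the first $T$ terms of
\begin{equation}
u=(\underbrace{a,\dots,a}_{\tau},\underbrace{b,\dots,b}_{\tau},
\underbrace{a,\dots,a}_{\tau},\dots),
\qquad\text{with losses}\quad f_t(x)=G\|x-u_t\|.
\label{eq:wave}
\end{equation}

\begin{theorem}[\citealp{patel2026}, Theorem 1, with explicit constants]
\label{thm:threshold}
Let $T\ge2$ and $D\le P_T\le DT$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item \textbf{(Impossibility.)}
The comparator in \eqref{eq:wave} is admissible, and on this instance every
sequence $x_1,\dots,x_T$ with $\SC\le S$ has
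\begin{equation}
\Rd\;\ge\;\frac{GDT}{6}\left(1-\frac{6S}{P_T}\right).
\label{eq:lb}
\end{equation}
In particular, $S\le P_T/12$ forces $\Rd\ge GDT/12$.
\item \textbf{(Achievability.)}
For $S>0$, projected OGD with $\eta=S/(GT)$ is budget-feasible, and against every
admissible comparator it has
\begin{equation}
\frac{\Rd}{GDT}\;\le\;\frac{D+2P_T}{2S}+\frac{S}{2DT}.
\label{eq:ub}
\end{equation}
Hence $\Rd=o(GDT)$ when $S=\omega(D+P_T)$ and $S=o(DT)$.
\end{enumerate}
\end{theorem}

Part~1 holds trajectory by trajectory on one fixed instance. It therefore covers
randomized learners and learners that know all the losses in advance. The original
proof gives \eqref{eq:lb} with $8$ in place of both occurrences of $6$, which is a
weaker bound for every $S$. The trivial horizon $T=1$ is treated in
Remark~\ref{rem:one}.

For the lower bound, go from $u_t$ to $u_{t+\tau}$ by way of $x_t$ and
$x_{t+\tau}$. The first and last legs are tracking errors, and the middle leg is
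movement. Summing over $t$ gives
\begin{equation}
(T-\tau)D\;\le\;\frac{2\Rd}{G}+\tau S,
\label{eq:shift}
\end{equation}
and \eqref{eq:lb} follows on inserting the value of $\tau$. The details are in
Appendix~\ref{app:thm}.

\section{The Constant Below the Threshold}
\label{sec:constant}

In the experiments of \citet{patel2026}, the normalized regret of a near-optimal
tracker of the square wave follows the line $\frac12(1-S/P_T)$. The block-pair
estimate cannot reach this line, because it counts only every other jump of the
wave. Inequality~\eqref{eq:shift} counts all of them.

\begin{proposition}[Optimal regret on the square wave]
\label{prop:sharp}
In the setting of Theorem~\ref{thm:threshold}, let $R^\star(S)$ be the least
regret on \eqref{eq:wave} among sequences with $\SC\le S$. For $0\le S\le P_T$,
\[
\frac12\left(1-\frac{S}{P_T}\right)-\frac{D}{2P_T}-\frac{P_T}{DT}
\;\le\;\frac{R^\star(S)}{GDT}\;\le\;\frac12\left(1-\frac{S}{P_T}\right).
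\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Thus, when $P_T=\omega(D)$ and
$P_T=o(DT)$, regret is linear for all $S\le(1-\varepsilon)P_T$, for any fixed
$\varepsilon>0$. Inequality~\eqref{eq:shift} is accurate at short horizons too.
With $D=1$, $T=240$ and $P_T=29$, it bounds the normalized regret below by $0.3625$
at $S=P_T/4$ and by $0.2416$ at $S=P_T/2$. The discretized dynamic program of
\citet{patel2026} reports $0.364$ and $0.242$.

\begin{thebibliography}{9}

\bibitem[Borodin et~al.(1992)]{borodin1992}
A.~Borodin, N.~Linial, and M.~E. Saks.
An optimal on-line algorithm for metrical task system.
\emph{Journal of the ACM}, 39(4):745--763, 1992.

\bibitem[Johnen and Scherer(1977)]{johnen1977}
H.~Johnen and K.~Scherer.
On the equivalence of the $K$-functional and moduli of continuity and some
applications.
In \emph{Constructive Theory of Functions of Several Variables}, pages 119--140.
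Springer, 1977.

\bibitem[Patel(2026)]{patel2026}
R.~Patel.
When is tracking affordable? A movement-budget feasibility threshold for dynamic
regret. arXiv:2611.02812, 2026.

\bibitem[Wang et~al.(2021)]{wang2021}
G.~Wang, Y.~Wan, T.~Yang, and L.~Zhang.
Online convex optimization with continuous switching constraint.
\emph{Advances in Neural Information Processing Systems}, 34:28636--28647, 2021.

\bibitem[Zhang et~al.(2018)]{zhang2018}
L.~Zhang, S.~Lu, and Z.-H. Zhou.
Adaptive online learning in dynamic environments.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Hard movement budgets.}
The threshold theorem, and the use of a square wave with distance losses to prove
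it, are due to \citet{patel2026}. We know of no other proof in the literature. We
round the block length up instead of down, so that no rounds are left over, and we
replace the analysis. Earlier, \citet{wang2021} studied the same budget for static
regret. The step size $S/(GT)$ and its feasibility already appear there.

\paragraph{Dynamic regret.}
The achievability proof is the standard analysis going back to
\citet{zinkevich2003}. We reproduce it to keep the paper self-contained and claim
no novelty for it.

\paragraph{Approximation theory.}
Comparing a function with its translate is a classical way to show that it is far
from every function of small variation. Inequality~\eqref{eq:shift} is a discrete
case of the easy direction of the equivalence between moduli of continuity and
$K$-functionals~\citep{johnen1977}. Our contribution is to notice that this
elementary step gives the whole impossibility result.

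\paragraph{Adversaries that react to the learner.}
The variant in Appendix~\ref{app:ext} is in the spirit of the ``cruel'' adversary
of \citet{borodin1992}, which penalizes the algorithm's current state. Bounding
the number of changes of loss by the learner's movement is also the idea behind
the lower bound of \citet{wang2021}.

\section{Limitations and Open Problems}

The simplification concerns the impossibility direction. The other direction was
already a short calculation. Proposition~\ref{prop:sharp} concerns one instance
known to the learner, so it does not identify the minimax constant. We do not
address the minimax rate above the threshold, which \citet{patel2026} poses as an
open problem.

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:thm}

\subsection{Impossibility}

Since $m\tau\ge T$, the wave \eqref{eq:wave} has at most $m$ blocks, so its path
length is at most $(m-1)D\le P_T$. The losses are convex and $G$-Lipschitz, and
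$\Rd=G\sum_t\|x_t-u_t\|$.

For $1\le t\le T-\tau$ we have $\{u_t,u_{t+\tau}\}=\{a,b\}$, so the triangle
inequality gives
\[
D\;\le\;\|u_t-x_t\|+\sum_{s=t+1}^{t+\tau}\|x_s-x_{s-1}\|
+\|x_{t+\tau}-u_{t+\tau}\|.
\]
Sum over $t$. Each tracking error appears at most twice and each step of the
learner at most $\tau$ times. Hence $(T-\tau)D\le2\Rd/G+\tau S$, which is
\eqref{eq:shift}.

Since $m\ge2$ and $T\ge2$, we have $\tau\le\lceil T/2\rceil\le2T/3$. Since
$m>P_T/D$ and $P_T\le DT$, we have $\tau\le DT/P_T+1\le2DT/P_T$. Therefore
\[
\Rd\;\ge\;\frac G2\left(\frac{DT}{3}-\frac{2DT}{P_T}\,S\right)
=\frac{GDT}{6}\left(1-\frac{6S}{P_T}\right).
\]

\subsection{Achievability}

Projection does not increase the distance to a point of $\Kset$. Each step
therefore has length at most $\eta G=S/T$, and $\SC\le S$. The same fact, together
with $\langle g_t,x_t-u_t\rangle\ge f_t(x_t)-f_t(u_t)$, gives
\[
\|x_{t+1}-u_t\|^2\le\|x_t-\eta g_t-u_t\|^2
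\le\|x_t-u_t\|^2-2\eta\big[f_t(x_t)-f_t(u_t)\big]+\eta^2G^2.
\]
Set $u_{T+1}=u_T$. Because $r\mapsto r^2$ is $2D$-Lipschitz on $[0,D]$,
\[
\|x_{t+1}-u_{t+1}\|^2\le\|x_{t+1}-u_t\|^2+2D\|u_{t+1}-u_t\|.
\]
Add the two displays and sum over $t=1,\dots,T$. The squared distances telescope,
leaving
\[
2\eta\Rd\le D^2+2DP_T+\eta^2G^2T.
\]
Substituting $\eta=S/(GT)$ gives \eqref{eq:ub}.\hfill$\square$

\begin{remark}[A single round]
\label{rem:one}
The original statement allows the instance to depend on the algorithm, and in that
form it also holds for $T=1$. Indeed $\|x_1-a\|+\|x_1-b\|\ge D$, so one of the
choices $u_1\in\{a,b\}$, with $f_1(x)=G\|x-u_1\|$, gives regret at least $GD/2$ (in
expectation if $x_1$ is random). The achievability proof does not use $T\ge2$.
\end{remark}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\paragraph{Lower bound.}
By \eqref{eq:shift} and $\tau\le DT/P_T+1$,
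\[
\frac{\Rd}{GDT}\;\ge\;\frac12-\frac{\tau(D+S)}{2DT}
\;\ge\;\frac12-\frac{D+S}{2P_T}-\frac{D+S}{2DT}.
\]
Now use $D+S\le2P_T$ in the last term.

\paragraph{Upper bound.}
Shrink the wave towards its midpoint: with $\lambda=S/P_T$, play
$x_t=\lambda u_t+(1-\lambda)(a+b)/2$. The movement is at most $\lambda P_T=S$, and
every round has regret exactly $(1-\lambda)GD/2$.\hfill$\square$

\section{Extensions}
\label{app:ext}

If the instance may depend on the algorithm, as the original statement permits,
even the rounding can be avoided. The following variant is independent of the
proof above and needs no restriction on $T$ or $P_T$. Unlike
Theorem~\ref{thm:threshold}, it does not cover learners that see losses in advance.

\begin{proposition}
For every budget-feasible online algorithm there is a comparator of path length at
most $4S$ such that the losses $f_t(x)=G\|x-u_t\|$ give $\Rd\ge GDT/4$ (in
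expectation if the algorithm is randomized).
\end{proposition}

\begin{proof}
Suppose first that the algorithm is deterministic. Then $x_t$ is determined by
$f_1,\dots,f_{t-1}$, so we may use it to define $u_t$. Place $u_1$ at whichever of
$a,b$ is farther from $x_1$. For $t\ge2$, jump to the other point if
$\|x_t-u_{t-1}\|<D/4$, and otherwise stay.

At the start and just after each jump, the comparator is at distance at least $D/2$
from the learner. So every round costs at least $GD/4$, and the learner travels at
least a further $D/4$ to trigger each jump. Jumps have length $D$, so the path
length is at most $4S$.

For a randomized algorithm, apply this to the deterministic algorithm that plays
the mean $\mathbb{E}[x_t]$. By Jensen's inequality, that algorithm is
budget-feasible and its loss is at most the expected loss of the original.
\end{proof}

For $S\le P_T/4$ this comparator is admissible. For larger $S$ the quantity
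$\frac14GDT(1-4S/P_T)$ is negative, and zero losses suffice. In both cases one
obtains an admissible instance with (expected) regret at least
$\frac14GDT(1-4S/P_T)$.

\end{document}
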